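# Goal-Staying Sum-of-Costs Anonymous Multi-Agent Path Finding Has a Polylogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing sum-of-costs (SoC) in Anonymous Multi-Agent Path Finding (AMAPF) was recently proved NP-hard when agents stay at their goals. We show that the optimum can nevertheless be approximated within a polylogarithmic factor. We first characterize the optimal SoC, up to a logarithmic factor, by a problem of routing the empty vertices. For $N$ agents on $n$ vertices, we show that the goal-settlement flow relaxation has integrality gap $O(\sqrt N\log n)$, and gap $\Omega(\sqrt N)$ on some trees. We then give a deterministic polynomial-time $O(\log^8 n)$-approximation for every feasible instance on an undirected graph with unit-time edges. The guarantee needs no assumption on degrees, agent density, or the placement of starts and goals.

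## I. Introduction

In Multi-Agent Path Finding (MAPF), agents must travel on a graph from their starts to their goals without colliding [2]. In *Anonymous MAPF* (AMAPF), any agent may take any goal. Network flow then minimizes makespan and total distance in polynomial time. It also minimizes sum-of-costs (SoC), the sum of completion times, if agents disappear on arrival [1], [3].

In the standard model, agents stay at their goals. Ma [1] recently proved that this makes SoC minimization NP-hard. That paper also formulated the problem as a time-expanded flow with goal-settlement constraints, exhibited an integrality gap of $7/6$, and raised the possibility of inapproximability results. It leaves the size of the obstacle unknown. *Does goal staying only prevent exact optimization, or does it put every good solution out of reach of efficient algorithms?*

We prove that, on all undirected graphs with unit-time edges,

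> ***goal-staying AMAPF-SoC has a polylogarithmic approximation.***

Our starting point is to follow the empty vertices, or *vacancies*, instead of the agents. A vacancy crosses a whole line of agents in one timestep. Keeping a goal passable until time $t$ costs $t$, however many vacancies pass. The problem thus becomes one of network design with fixed charges and vertex capacities.

Network design algorithms often exceed capacities by a polylogarithmic factor. Slowing the agents down repairs an excess in flow rate, but it cannot fit two waiting agents on one vertex. Our algorithm therefore keeps all supplies and demands exact and lowers congestion one scale at a time. It reuses what it has already paid for, so that the losses of successive rounds add up instead of multiplying.

For $N$ agents on $n$ vertices, our main contributions are:

1. we introduce vacancy routings, whose optimum determines the optimal SoC within a factor $O(\log n)$;
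2. we show that the worst-case integrality gap of the relaxation in [1] lies between $\Omega(\sqrt N)$ and $O(\sqrt N\log n)$, so that comparing with it cannot prove a subpolynomial ratio; and
3. as our main result, we give a deterministic polynomial-time $O(\log^8 n)$-approximation. To our knowledge, it is the first subpolynomial guarantee for this problem on general graphs.

**Table I.** Results for AMAPF on general undirected graphs.

| Agents at goals | Objective | Result | Reference |
|---|---|---|---|
| stay | makespan, total distance | P | [3] |
| disappear | SoC | P | [3]; see [1] |
| stay | SoC | NP-hard | [1] |
| stay | SoC | **$O(\log^8 n)$-approximation** | **this work** |

## II. Related Work: Guarantees for MAPF and Network Design

Optimal solvers for goal-staying AMAPF-SoC, such as conflict-based search with task assignment [4], take exponential time in the worst case. The polynomial-time algorithms we know of have absolute bounds on SoC. TSWAP [5] achieves at most $N^2$ times the diameter, and Calvi et al. [6] achieve $N(n-N)$ on trees. These bounds do not give a subpolynomial ratio. Constant ratios are known for the makespan of labeled agents on obstacle-free grids [7]. For labeled and two-team MAPF, minimizing SoC is NP-hard even on subdivided stars [8]. Table I lists the results for AMAPF.

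The closest work in network design is that of Krishnaswamy et al. [9]. They gather demands into clusters of about one vertex capacity and then route each cluster as a unit, exceeding capacities by a polylogarithmic factor. We use the same idea of clustering before routing. In our problem there are many time scales, the clusters may consist of waiting places that the algorithm has to choose, and these places have exact capacities.

Apart from standard facts on flows and matchings, our one algorithmic black box is the single-sink theorem of Chekuri et al. [10]. We also adapt their bucketing of fractional solutions, spider decompositions [11], exponential prices [12], geometric time scales [13], and bit-by-bit flow rounding [14].

## III. Problem Formulation

An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices and sets $S,D\subseteq V$ of $N$ starts and $N$ goals. In each timestep, every agent waits or moves to a neighbor. Two agents may not share a vertex or cross an edge in opposite directions. An agent may enter a vertex that another is leaving.

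In a solution, every goal eventually holds an agent that stays forever. SoC is the sum of the times of the agents' final arrivals. Equivalently,
$$\mathrm{SoC}=\sum_{g\in D}T_g,$$
where $T_g$ is the last time an agent enters $g$, or $0$ if none does. We write $\mathrm{OPT}$ for the minimum SoC.

A *configuration* is a set of $N$ occupied vertices. Two agents that swap can instead both wait, so edge conflicts need no further attention. Components can be solved separately, so we assume that $G$ is connected and $S\ne D$. A solution of makespan less than $2n$ exists [3], and hence $\mathrm{OPT}\le 2n^2$. Put $L=\lceil\log_2 n\rceil$.

An *arc* $uv$ is an edge directed from its *origin* $u$ to $v$. A *flow* $f$ is a multiset of arcs. Its *load* at $v$ is the number of arcs leaving $v$, and $\partial f(v)$ is the number entering minus the number leaving. Suppose $\partial f=b-a$ for nonnegative integer vectors $a,b$. Then $f$ splits into cycles and paths, possibly trivial, with $a(v)$ paths starting and $b(v)$ ending at each $v$. For a function $w$ on vertices, $w(P)$ denotes its sum over all vertices of $P$.

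## IV. Vacancy Routings and the Limits of Flow

Let $A=V\setminus S$ be the set of initial *vacancies* and $Z=V\setminus D$ the set of *targets*. A *routing* $R$ assigns to each target $z$ a walk $W_z$, its *route*, from a distinct vertex of $A$ to $z$. Each step has a *label* in $\{1,2,4,\dots\}$, and labels do not decrease along a route. Routes may share vertices at any time. We measure $R$ in three ways.

- Its *length* $\mathrm{len}(R)$ is the total number of steps.
- Its *delay* $\mathrm{del}(R)$ is a sum with one term per vertex. A goal contributes the largest label of a step incident to it. A target $z$ contributes the label of the last step of $W_z$. A term is $0$ if there is no such step.
- It has *congestion* $\lambda$, a positive integer, if for all $v$ and $t$ at most $\lambda t$ steps with label at most $t$ leave $v$.

### A. From Solutions to Routings

**Lemma 1.** *There is a routing of congestion $1$ whose routes are paths and which satisfies $\mathrm{len}+\mathrm{del}\le 7\,\mathrm{OPT}$.*

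*Proof.* Let $X_0,X_1,\dots$ be the configurations of an optimal solution. When an agent moves from $v$ to $u$, arriving at time $j$, create a step $uv$ with label $2^{\lceil\log_2 j\rceil}$. These steps have congestion $1$, and there are at most $\mathrm{OPT}$ of them. Steps incident to a goal $g$ have labels below $2T_g$, so goals contribute at most $2\,\mathrm{OPT}$ to the delay.

The steps of label $t$ contain arc-disjoint paths from the vertices of $X_t\setminus X_{\lfloor t/2\rfloor}$ to those of $X_{\lfloor t/2\rfloor}\setminus X_t$. Concatenate these paths over $t=1,2,4,\dots$, letting all other vacancies stay where they are. The number of paths of label $t$ is at most the number of agents that complete after time $\lfloor t/2\rfloor$. An agent with completion time $T$ is counted only for labels $t<2T$, and these sum to less than $4T$. So targets contribute at most $4\,\mathrm{OPT}$. Finally, erase loops from the routes. ∎

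### B. From Routings to Solutions

**Lemma 2.** *Suppose walks of at most $K$ steps match configuration $X$ bijectively to configuration $X'$, and together visit each vertex at most $M$ times. Then in polynomial time we can find a collision-free motion from $X$ to $X'$ that takes $2(K+M)$ timesteps and uses only edges of these walks.*

*Proof.* We construct a fractional motion. Put $\varepsilon=1/(2M)$. For a walk $v_0,v_1,\dots$, let $\delta_j$ count the indices $i\le j$ with $v_i\notin X$. Send mass $\varepsilon$ along $v_jv_{j+1}$ in each of the timesteps $\delta_j+1,\dots,\delta_j+M$. At most $1/2$ leaves any vertex in a timestep.

At a vertex of $X$, each passing walk adds and removes mass simultaneously. If the walk starting there is nontrivial, it removes $1/2$ during the first $M$ timesteps. Only in that case can a nontrivial walk end there, and it adds $1/2$ at the same rate and no earlier. The mass thus stays in $[1/2,1]$.

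At a vertex outside $X$, passing mass leaves one timestep after it enters, so at most $1/2$ is in transit. At most another $1/2$ is deposited by a walk that ends there.

The motion is therefore feasible, and after $K+M$ timesteps it reaches $(\mathbf 1_X+\mathbf 1_{X'})/2$. Apply the same construction to the reversed walks from $X'$, and run it backward. We obtain a flow from $X$ to $X'$ in the time-expanded network with unit vertex capacities, restricted to the edges of the walks. A maximum-flow computation gives an integral one. ∎

**Proposition 3.** *A routing $R$ of congestion $\lambda$ can be turned into a solution with*
$$\mathrm{SoC}=O(L)\,\bigl(\mathrm{len}(R)+\lambda\,\mathrm{del}(R)\bigr),$$
*in time polynomial in $n$, $\lambda$, $\mathrm{len}(R)$ and $\mathrm{del}(R)$.*

*Proof.* Each step $uv$ gives a *ticket* for moving one agent from $v$ to $u$. We work in phases $t=1,2,4,\dots$, and phase $t$ begins by releasing the tickets of label $t$. Let $X$ be the current configuration and $b$ the flow of released, unused tickets. Then
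$$\mathbf 1_X+\partial b=1-\mathrm{vac}\le 1,\tag{1}$$
where $\mathrm{vac}(v)$ counts the routes that are at $v$ after their released steps. Using a ticket preserves (1), even if agents are allowed to share vertices.

*A trial run.* In phase $t$, first simulate the following process, ignoring collisions. In each tick, every agent in turn uses an available ticket out of its vertex, or stops if there is none. Let agent $a$ visit $a(0),\dots,a(\ell_a)$, and put $M=\lambda t+1$. Every vertex is visited at most $M$ times. By (1), the final vertices are distinct. Moreover:

> (∗) All tickets out of $a(\ell_a)$ are used by tick $\ell_a+1$. Hence every visit to this vertex has index at most $\ell_a$.

*Choosing where to stop.* Call $a$ *short* if $\ell_a<M$. Short agents will follow their whole walks. Every other agent will stop at an index between $M$ and $\min(\ell_a,K)$, where $K=(2L+1)M$. By (∗), these positions avoid the final vertices of short agents. We claim that they can be chosen distinct.

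Otherwise, by Hall's theorem, some set $\mathcal B$ of these agents has fewer than $|\mathcal B|$ permitted vertices in total. Let $n_j$ count the agents of $\mathcal B$ with $\ell_a\ge j$. For $M\le j\le K-2M$, consider the visits with indices $j,\dots,j+2M-1$ by the agents counted in $n_{j+2M}$. By (∗), they avoid the final vertices of the $|\mathcal B|-n_j$ agents with $\ell_a<j$. Those vertices are distinct and permitted, so the visits use fewer than $n_j$ vertices. Thus $2Mn_{j+2M}<Mn_j$.

Iterating gives $n_K=0$. Then all agents of $\mathcal B$ have distinct permitted final vertices, a contradiction.

We execute the truncated walks by Lemma 2 and count only their tickets as used. The phase takes $O(\lambda tL)$ timesteps.

*The cost.* Just before phase $t$, call an agent *active* if a released, unused ticket leaves its vertex. Let $q_t$ be the number of active agents. We have $q_1=0$. By (∗), the short agents of the previous phase are inactive. Each active agent therefore used at least $\lambda t/2$ tickets in that phase, and
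$$\sum_t\lambda t\,q_t\le 2\,\mathrm{len}(R).$$

If an inactive agent is at $v$, then (1) shows that no released, unused ticket enters $v$ and that $\mathrm{vac}(v)=0$. If $v$ is a target, its route still has a step of label at least $t$. If $v$ is a goal, it is never disturbed again unless a step of label at least $t$ is incident to it.

Let $a_t$ count the terms of the delay that are at least $t$. At most $q_t+a_t$ goals are then unsettled when phase $t$ begins. Hence
$$\mathrm{SoC}\le\sum_t O(\lambda tL)(q_t+a_t),\qquad\text{where}\quad \sum_t t\,a_t\le2\,\mathrm{del}(R).$$
This is the claimed bound. The process has finished once $t>2(\mathrm{len}(R)+\mathrm{del}(R))$. ∎

### C. Integrality Gap of the Settlement Relaxation

The relaxation of [1] uses a fractional time-expanded flow $x^t_{uv}$ from $S$ to $D$ over a horizon $H$, where $x^t_{vv}$ is the mass waiting at $v$. Its settlement variables $y^t_g\in[0,1]$ satisfy $y^H_g=1$ and
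$$x^t_{gg}+y^{t+1}_g-1\le y^t_g\le\min(x^t_{gg},y^{t+1}_g).$$
It minimizes $\sum_{t<H}u_t$, where $u_t=\sum_g(1-y^t_g)$. Take $H$ large enough to contain an optimal solution.

**Proposition 4.** *Every instance has $\mathrm{OPT}=O(\sqrt N\log n)\,\mathrm{OPT}_{\rm LP}$. There are trees with arbitrarily large $N$ on which $\mathrm{OPT}=\Omega(\sqrt N)\,\mathrm{OPT}_{\rm LP}$.*

*Proof.* Let $P=\mathrm{OPT}_{\rm LP}$. Both the mass moving at time $t$ and the mass outside $D$ are at most $u_t$. Since $u_t$ does not increase, at most $\sqrt P$ is outside $D$ at time $t_0=\min(H,\lceil\sqrt P\rceil)$.

Sum the movements before $t_0$. Separately sum those after $t_0$ and remove their cycles. Together they form a static fractional flow from $S$ to $D$ of length at most $P$, with at most $2\lceil\sqrt P\rceil$ entering any vertex. An integral flow with the same bounds exists.

Reverse it and give every step label $1$. The resulting routing has congestion $O(\sqrt P)$ and delay $O(\min(N,P))=O(\sqrt{NP})$. Proposition 3 gives the upper bound.

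For the lower bound, attach $k$ legs and $k$ leaves to a center. Each leg is a path of $k+1$ starts, all of which except the outer tip are also goals. The center is a start and a goal, and the leaves are only goals. Thus $N=k^2+k+1$.

No agent in a leg can move until one leaves that leg for the center. These first exits occur at distinct times, and every goal of a leg must be entered at some point. Hence $\mathrm{OPT}\ge k(1+\dots+k)$.

In the relaxation, for $k$ timesteps send $1/k$ inward along every leg edge and outward to every leaf. Set $y^t_g=x^t_{gg}$. Each leg goal costs $1$, and each other goal costs at most $k$. So $\mathrm{OPT}_{\rm LP}\le2k^2+k$. ∎

On these trees, disappearing agents also achieve SoC $O(k^2)$. Neither flow bound can therefore certify a subpolynomial ratio.

## V. Approximating Optimal AMAPF-SoC

**Theorem 5.** *There is a deterministic polynomial-time algorithm that, given a feasible goal-staying AMAPF instance on an undirected $n$-vertex graph with unit-time edges, returns a solution with $\mathrm{SoC}=O(\log^8 n)\,\mathrm{OPT}$.*

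We guess a power of two $\beta$ with $7\,\mathrm{OPT}\le\beta<14\,\mathrm{OPT}$. For the analysis, fix the routing of Lemma 1, with routes $W^*_z$. Its length and delay sum to at most $\beta$. We will construct a routing with congestion $O(L^2)$, delay $O(L^5\beta)$ and length $O(L^7\beta)$.

### A. State and Moves

The algorithm runs through *scales* $\tau=2^L,2^{L-1},\dots,1$. Its state has four parts:

- a *tail* $\sigma_z$ for each target $z$, which is a path ending at $z$ whose labels are nondecreasing and at least $\tau$;
- *tokens* placed on vertices;
- a set $A'\subseteq A$ of *free* vacancies;
- a *cleared* flow $f$ and a *pending* flow $d$.

Let $e(v)$ count the tails starting at $v$, and let $\mathrm{tok}(v)$ count the tokens there. We maintain
$$\partial f=e-\mathrm{tok}-\mathbf 1_{A\setminus A'},\qquad \partial d=\mathrm{tok}-\mathbf 1_{A'}.\tag{2}$$
A token is one unit of demand still supplied through $d$. When there are no tokens, $f$ contains paths from $A$ to the starts of all tails. Giving these paths label $1$ yields a routing.

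Scale $\tau$ will reduce the load of $f$ to $O(\tau L^2)$. It begins by setting $d:=f$, $f:=\emptyset$, $A':=A$ and $\mathrm{tok}:=e$. It then removes the tokens in *rounds*.

Some edges will become permanently *marked*. The *weight* $\omega(uv)$ of an arc is $0$ if its edge is marked and $1$ otherwise.

**Operations.** Each of the following preserves (2). Some of them *charge* vertices, to record added load.

- *Shift.* Move a token along an arc $uv$ and add $uv$ to $d$. A *free* shift also deletes a copy of $uv$ from $f$. A *paid* shift instead adds $vu$ to $f$, and charges $u$ and $v$.
- *Cut.* Move the first step $uv$ of a tail into $f$, and charge $u$.
- *Extend.* If a token is at the start $v$ of a tail, prepend a step $uv$ to the tail. Move the token to $u$, add $vu$ to $d$, and charge $v$.
- *Absorb.* Delete a token located at some $a\in A'$, and remove $a$ from $A'$.

Within a round, tokens are *loose* or *frozen*. Each frozen token is paired with a distinct tail starting at its vertex. That tail and its target are also called frozen.

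A *branch* at a vertex $h$ consists of a label $t\ge\tau$, a neighbor $u$ of $h$, a tree $T$ in $G$ rooted at $u$, and a nonempty set $Y$ of unfrozen targets in $T$. We write $T[u,z]$ for the path from $u$ to $z$ in $T$.

**Moves.** A *move* acts on $k$ loose tokens and has one of three types.

- **(M1)** Here $k=1$. Shift a token to a free vacancy and absorb it.
- **(M2)** Here $k=\tau$. Choose a vertex $h$ and $k$ unfrozen tails through $h$. Shift one token to the start of each. Cut each tail until it starts at $h$, and let its token follow by free shifts.
- **(M3)** Here $\tau\le k<5\tau$. Choose branches at one vertex $h$ whose sets $Y$ are disjoint and contain $k$ targets in total. For each such target $z$, cut its entire tail. Shift one token to the root $u$ of its branch, and then by paid shifts along $T$ to $z$. Extend the tail back along $T[u,z]$ and the edge $hu$, using label $t$.

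Moves (M2) and (M3) leave $k$ tokens at $h$, each at the start of its own tail. These tokens and tails become frozen. If a tail acquires a loop, here or later, we erase the loop afterward.

Call $(h,t)$ *exhausted* if earlier (M3) moves of the current round created at least $t$ tails with label $t$ at $h$. In that case, each further such tail also charges $h$.

Let $\Gamma$ count the tail steps created by all (M3) moves so far. The *bill* of an (M3) move is $\sum t(|T\cap D|+|Y|)$, summed over its branches. Other moves have bill $0$.

### B. Two Subroutines

Consider an undirected graph with nonnegative vertex costs $c$ and vertex lengths $w$, a root $u$, and a terminal set $Y$. A *fractional connection* consists of numbers $x_v\ge0$ and, for each $z\in Y$, a probability distribution on $u$–$z$ paths that contains each $v$ with probability at most $x_v$. Its cost is $\sum_v c(v)x_v$ plus the sum of the expected path lengths.

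**Theorem 6 (Chekuri et al. [10], node-weighted single-sink buy-at-bulk).** *A deterministic polynomial-time algorithm finds a tree $T$ containing $u$ and $Y$ for which $c(T)+\sum_{z\in Y}w(T[u,z])$ is at most $O(\log 2|Y|)$ times the minimum cost of a fractional connection.*

We need a version that selects its terminals. Give each candidate terminal a penalty $r(z)\ge0$. For a tree $T\ni u$ and a set $Y$ of terminals in $T$, define
$$\mathrm{var}(T,Y)=\sum_{z\in Y}\bigl(w(T[u,z])+r(z)\bigr),\qquad \mathrm{val}(T,Y)=\frac{\mathrm{var}(T,Y)}{L}+\frac{c(T)}{L^2}.$$

**Lemma 7.** *Suppose some $(T^*,Y^*)$ has $|Y^*|=k$ and $c(T^*)+\mathrm{var}(T^*,Y^*)\le\delta k$. Given $k$, we can find in polynomial time a pair $(T,Y)$ with $1\le|Y|\le k$ and $\mathrm{val}(T,Y)=O(\delta)|Y|$.*

*Proof.* Move each terminal to a new pendant vertex of cost $0$ and length $r(z)$, which eliminates the penalties. Keep only the vertices within distance $3\delta k$ of $u$ under the vertex weights $c+kw$. There are $O(n)$ possible such sets, so we try all of them and return the best result. At least $k/2$ terminals of $Y^*$ have paths of length at most $2\delta$, and these paths survive.

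Solve the following linear program. Choose $\gamma_z\ge0$ with $\sum_z\gamma_z=1$. For each terminal $z$, send flow $\gamma_z$ from $z$ to $u$, using each vertex $v$ to extent at most $x_v$. Minimize $\sum_v c(v)x_v$ plus the total flow length. The surviving paths show that the optimum $P$ is at most $2\delta$.

Discard terminals whose flow has average length above $2P$, and those with $\gamma_z<1/(4n)$. The remaining $\gamma_z$ sum to at least $1/4$. Hence some class $Y_0$ with all $\gamma_z\in[\gamma,2\gamma]$ has $\gamma|Y_0|=\Omega(1/L)$.

Normalize its flows and divide $x$ by $\gamma$. For the costs $c/L$, this gives a fractional connection of cost $O(\delta)|Y_0|$. Theorem 6 returns a tree $T_0$ with $\mathrm{val}(T_0,Y_0)=O(\delta)|Y_0|$. If $|Y_0|\le k$, we are done.

Otherwise, repeatedly take a deepest vertex with at least $k/2$ terminals strictly below it. Detach some of its child subtrees that together contain between $k/2$ and $k$ terminals. The detached groups are disjoint and contain at least half of $Y_0$. Some group therefore contributes $O(\delta)$ per terminal to the value.

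Join the vertex above that group to $u$ by a shortest path for $c+kw$. This adds at most $3\delta k$ to $c+\mathrm{var}$. Return a $w$-shortest-path tree of the union. ∎

The second subroutine combines paths into *bundles* of identical copies.

**Lemma 8.** *Let $\theta$ be a power of two, and let arcs have nonnegative weights. Consider a family of paths with $q_1$ distinct first vertices and $q_2$ distinct last vertices. In polynomial time we can replace it by a family such that:*

1. *the multisets of first and last vertices are unchanged;*
2. *the total weight does not increase, and each load increases by less than $\theta$;*
3. *all but at most $(q_1+q_2)(\theta-1)$ paths lie in bundles of $\theta$ identical paths.*

*Proof.* For $j=1,2,4,\dots,\theta/2$, we turn bundles of size $j$ into bundles of size $2j$. Treat each current bundle as one unit.

Form the bipartite multigraph that joins the first vertex of each unit to its last. Deleting cycles leaves a forest with the same degree parities. Set aside the units in this forest, of which there are fewer than $q_1+q_2$. An even number of the remaining units start at each vertex, and an even number end there.

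Split each vertex $v$ into an arc $v^-v^+$ of weight zero, used by every departure from $v$. The arcs carrying an odd number of units form a graph with even degrees. Decompose it into edge-disjoint undirected cycles. Push one unit around each cycle, in a direction that does not increase weight.

All arc values are now even and nonnegative, and each has changed by at most one unit. Halve the flow, decompose it into paths, and discard cycles. Summing over $j$ gives the bounds. ∎

### C. Finding a Cheap Move

Let the vertices have *prices* $y(v)\ge0$ with $y(V)=1/\tau$. The price of a move is the sum of the prices of its charges. The next lemma is the core of the algorithm.

**Lemma 9.** *Suppose there are $m\ge1$ loose tokens and at most $m/32$ frozen tokens. In polynomial time we can find a move, acting on $k$ tokens, such that:*

1. *its price is $O(Lk/m)$, and it charges each vertex $O(\tau)$ times;*
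2. *it creates $\Delta=O(L\beta k/m)$ tail steps, and its bill is $O(L^2\beta k/m)$;*
3. *its paid shifts have total weight $O((\beta+\Gamma)k/m)+\Delta$.*

*Proof.* We first define the cost of a move. The *shifting network* has a unit supply for each loose token. Every arc of $f$ gives an arc of capacity $1$ and cost $0$. Every arc $uv$ of $G$ gives an uncapacitated arc of cost
$$y(u)+y(v)+\frac{\omega(uv)}{\beta+\Gamma}.$$
An acyclic integral flow in this network prescribes shifts along paths. Its cost is the cost of an (M1) move. For (M2), add the price of the cuts.

For (M3), take the cost of shifting the tokens to the roots and add the values of the branches. The value of a branch with label $t$ at $h$ is defined using
$$c(v)=\frac t\beta\mathbf 1_D(v),\qquad w(v)=y(v)+\frac1\beta,\qquad r(z)=y(\sigma_z)+\frac t\beta+\eta,$$
where $\eta=y(h)$ if $(h,t)$ is exhausted and $\eta=0$ otherwise.

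Apart from the shifts to its root, a branch incurs price at most $3\,\mathrm{var}$. It creates at most $\beta\,\mathrm{var}$ steps, and its bill is at most $\beta(c(T)+\mathrm{var})$. Each token charges each vertex $O(1)$ times. It therefore suffices to find a move of cost $O(k/m)$.

The algorithm computes the candidates described below and takes one of least cost per token. The walks used to prove that a good candidate exists belong only to the analysis.

*Reference walks.* By (2), $f$ contains arc-disjoint paths that match the loose tokens and the vertices of $A\setminus A'$ bijectively to the unfrozen tails. Start at a loose token. Follow its $f$-path to a tail $\sigma_z$, follow $\sigma_z$ to $z$, and follow $W^*_z$ backward to its vacancy $a$. If $a$ is free, end the walk. Otherwise continue with the $f$-path of $a$ and repeat.

Both matchings involved are bijections. So these $m$ walks terminate, and together they use each target and each vacancy at most once.

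Call an arc of a walk *outer* if it comes from a tail or a reversed route. Every tail step is either created by (M3) or lies on a marked edge, as Section V-D will ensure. The outer arcs thus have total weight at most $\beta+\Gamma$.

For each walk, list the distinct origins of its outer arcs in order of first appearance. Put $p=512/m$. A walk is *cheap* if its list has price at most $p$. Otherwise its *reach* is the shortest initial segment of the list with price above $p$.

We use the following observation. Truncate some walks so that, in each, the endpoints of the outer arcs lie in a set of price at most $p$ or among that walk's own vacancies. Erasing loops then gives a flow in the shifting network of cost at most
$$2pm+2y(A)+1=O(1).\tag{3}$$
When checking the hypothesis, note that an outer arc is followed by another outer arc unless it ends at one of the walk's vacancies.

*Case 1: at least $m/2$ walks are cheap.* By (3), some token reaches a free vacancy at cost $O(1/m)$. A shortest-path computation finds such an (M1) move.

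Assume from now on that fewer than $m/2$ walks are cheap. While some vertex lies in the reaches of at least $128\tau$ unassigned walks, call it a *hub* and assign those walks to it. There are at most $m/(128\tau)$ hubs. The reaches left unassigned have total price at most $128\tau\,y(V)=128$, so there are at most $m/4$ of them. At least $m/4$ walks are therefore assigned.

Stop each assigned walk just before its first outer arc leaving its hub. The origins of its earlier outer arcs form a set $U$ with $y(U)\le p$. The walk stops either on its current tail, possibly at the last vertex, or after at least one arc of its current reversed route.

*Case 2: at least $m/8$ walks stop on tails.* Truncate them at the starts of those tails. By (3), shifting the tokens there costs $O(1)$. Cutting each tail up to its hub has price at most $p$, since the vertices charged lie in $U$.

Hubs with fewer than $\tau$ of these walks account for at most $m/128$ of them. Some hub therefore admits an (M2) move of cost $O(\tau/m)$. For each $h$, the best (M2) move is a minimum-cost flow of value $\tau$. Each unfrozen tail through $h$ contributes a unit arc from its start to the sink, whose cost is the price of its cuts.

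*Case 3: at least $m/8$ walks stop on reversed routes.* Such a walk stops at a hub $h\ne z$ on some $W^*_z$. Let $t_z$ be the label of the step of $W^*_z$ leaving $h$, and let $I_z$ be the part of $W^*_z$ strictly after $h$. All vertices of $I_z$ and $\sigma_z$ lie in $U$.

Since the reference routing has congestion $1$, at most $m/128$ of these walks have $t_z<\tau$. For the same reason, the number with $(h,t_z)$ exhausted is at most the number of frozen tokens. Discard both kinds. At least $m/16$ walks remain. By (3), shifting their tokens to their targets $z$ costs $O(1)$.

Build an auxiliary graph with one node per hub and a node $(v,t)$ whenever $v\in I_z$ for a remaining $z$ with $t_z=t$. For each $z$, add the path from its hub through the copy of $I_z$ with label $t_z$. Call $(z,t_z)$ a terminal. Give $(v,t)$ length $w(v)$ and cost $(t/\beta)\mathbf 1_D(v)$, and give hub nodes length and cost zero.

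If a goal has a copy with label $t$, it is incident to a reference step of label at least $t$. Labels are powers of two, so all node costs sum to at most $2$. Also,
$$\sum_z w(I_z)\le pm+1,\qquad \sum_z y(\sigma_z)\le pm,\qquad \sum_z t_z/\beta\le1.\tag{4}$$

Take a shortest-path forest rooted at the hub nodes. Repeatedly detach the subtree of a lowest node that has more than $4\tau$ terminals in its subtree, and call the detached tree a *spider*. At most $4\tau$ terminals remain per hub, hence at most $m/32$ in total. Disregard any terminal at the top of a spider. The spiders still contain at least $m/64$ terminals, and each contains at least $4\tau$.

Let $h$ be the vertex at the top of a spider. Every child subtree that contains terminals is a branch at $h$, with one label and at most $4\tau$ terminals. If the top is a hub node, then $\eta=0$ for these branches. Otherwise $\eta\le y(h)$, which is counted in the forest distance of each terminal.

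By (4), the sum of $c+\mathrm{var}$ over all branches is $O(1)$. Shifting the tokens onward from their targets to the branch roots also costs $O(1)$ in total. Averaging gives a spider with $k^*\ge4\tau$ terminals and a flow $g^*$ bringing one token per terminal to the root of its branch, such that
$$\mathrm{cost}(g^*)+\sum_{\text{its branches}}(c+\mathrm{var})=O(k^*/m).\tag{5}$$

*Finding the (M3) move.* For each vertex $h$, choose branches greedily. Let $J$ be the multiset of roots chosen so far, with one copy per chosen target. Let $\varphi(J)$ be the minimum cost of shifting tokens to $J$, or $\infty$ if this is impossible.

While $|J|<\tau$, apply Lemma 7 to the unfrozen, unchosen targets, for every label $t\in[\tau,\beta]$, every neighbor $u$ of $h$, and every $k\le4\tau$. Add the returned branch that minimizes
$$\frac{\varphi(J+|Y|\cdot u)-\varphi(J)+\mathrm{val}(T,Y)}{|Y|}.\tag{6}$$
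At the end $\tau\le|J|<5\tau$. We show that (6) is always $O(1/m)$ when $h$ is the top of the spider in (5).

Let $g$ be an optimal flow for $J$. Connect the demands of $g$ and $g^*$ to a common sink by separate unit arcs. Then $g^*-g$ is a flow of value $k^*-|J|$ in the residual network of $g$. It contains that many augmenting paths, each serving a different terminal of the spider. Any subfamily of these paths can be added to $g$. Their forward arcs have total cost at most $\mathrm{cost}(g^*)$.

Discard the paths whose targets are already chosen. At least $k^*-2\tau\ge k^*/2$ remain. By (5), some branch of the spider retains $k\ge1$ terminals whose forward path costs, together with $c+\mathrm{var}$, sum to $O(k/m)$.

For these parameters, Lemma 7 returns a branch with the same root, with $|Y|\le k$ and value $O(|Y|/m)$. Adding the cheapest $|Y|$ of the $k$ paths to $g$ costs $O(|Y|/m)$. This bounds (6). Summing over the greedy steps gives a move of cost $O(|J|/m)$. ∎

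### D. Rounds

A round starts with $F\ge1$ tokens, all loose, and has two parts.

**Gathering.** Let $\chi(v)$ count the charges to $v$ in this round, and set
$$\Phi=\sum_v(1+1/\tau)^{\chi(v)},\qquad y(v)=\frac{(1+1/\tau)^{\chi(v)}}{\tau\Phi}.$$
While $m>32F/33$, apply Lemma 9 with the current prices. Its hypothesis holds because at most $F-m<m/32$ tokens are frozen.

**Delivery.** Let $F_0$ be the number of frozen tokens. They occupy at most $F_0/\tau$ vertices. Remove all cycles from $d$, and split it into paths from free vacancies to tokens. Consider only the paths to frozen tokens.

Process the vertices in a topological order of $d$. Whenever at least $\tau$ uncollected paths contain the current vertex, *collect* them there, splitting each into a prefix and a suffix. At most $F_0/\tau$ vertices collect paths. The prefixes and the uncollected paths together have load less than $\tau$.

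Replace the suffixes in $d$ using Lemma 8, with weights $\omega$ and $\theta=\max(1,\tau/4)$. Reattach them to prefixes and frozen tokens with matching endpoints. At most $F_0/2$ suffixes are outside bundles. Now do the following.

- Move each uncollected path from $d$ to $f$.
- For each bundled suffix, move its prefix from $d$ to $f$. Remove the suffix from $d$ and prepend it, with label $\tau$, to the tail of its token. Mark its edges.

In both cases, delete the token and remove the path's vacancy from $A'$. This preserves (2) and the order of labels along tails. Finally, make all remaining tokens loose.

**Lemma 10.** *A round removes at least $F/66$ tokens. It charges each vertex $O(\tau L)$ times. Its moves create $O(L\beta)$ tail steps and have total bill $O(L^2\beta)$. Its paid shifts have total weight $O(L\beta+\Gamma)$, with $\Gamma$ taken at the end of the round.*

*Proof.* Gathering absorbs or freezes at least $F/33$ tokens, and delivery removes at least half of those frozen. The ratios $k/m$ of the moves sum to at most $33/32$, so the last three bounds follow from Lemma 9.

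A move charges each vertex $O(\tau)$ times, so it multiplies $\Phi$ by at most $1+O(\text{its price})$. The prices of the moves sum to $O(L)$. Hence $2^{\chi(v)/\tau}\le\Phi\le n\,e^{O(L)}$, which gives $\chi(v)=O(\tau L)$. ∎

### E. Analysis

Initially all tails are trivial, no edge is marked, and $f$ is a minimum-length flow with $\partial f=\mathbf 1_Z-\mathbf 1_A$. This flow is acyclic, so its load is at most $n$. Its length is at most $\beta$.

Each scale runs rounds until no token remains, and then discards the cycles left in $d$. By Lemma 10, there are $O(L)$ rounds per scale and $O(L^2)$ in total. Let $R$ be the routing obtained after scale $1$.

**Lemma 11.** *The routing $R$ has congestion $O(L^2)$.*

*Proof.* In one round, the load of $f$ at $v$ grows by $O(\chi(v))$ during gathering and by less than $\tau$ during delivery. Since $f$ is empty when scale $\tau$ begins, its load is $O(\tau L^2)$ when that scale ends. In particular, the final $f$ has load $O(L^2)$.

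At the beginning of scale $\tau$, the load of $d$ is thus $O(\tau L^2)$. The load of $f+d$ at $v$ grows by $O(\chi(v))+\theta$ per round. Every bundled step is removed from $d$. So the bundled steps of this scale, all of which have label $\tau$, have load $O(\tau L^2)$.

Every step created by (M3) has a corresponding charge at its origin, except possibly the step leaving $h$. The charged steps of scale $\tau$ have load $O(\tau L^2)$ and labels at least $\tau$. By the exhaustion rule, at most $t+5\tau\le6t$ uncharged steps of label $t$ leave any vertex in one round.

Sum these bounds over the scales and labels up to $t$. The sums are geometric, so $O(tL^2)$ steps of label at most $t$ leave each vertex. ∎

**Lemma 12.** *The routing $R$ has delay $O(L^5\beta)$ and length $O(L^7\beta)$.*

*Proof.* By Lemma 10, the final value of $\Gamma$ is $O(L^3\beta)$, and all bills sum to $O(L^4\beta)$.

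Let $\Omega$ be the initial weight of $f$ plus all weight ever added to $f+d$. Free shifts and deliveries do not increase the weight of $f+d$. Extensions add at most $\Gamma$. Cuts also add at most $\Gamma$, since each step is cut at most once and bundled steps have weight zero. Paid shifts add $O(L^3\beta)$ per round. Thus
$$\Omega=O(L^5\beta).$$

When an edge is first marked, at scale $\tau$, at least $\theta\ge\tau/4$ arcs of weight $1$ on it leave $f+d$. Let $\tau_v$ be the first scale at which an edge incident to $v$ is marked, or $0$ if there is none. Then $\sum_v\tau_v\le8\Omega$.

The steps of $R$ fall into three classes.

- There are at most $\Gamma$ steps created by (M3). Their contribution to the delay is at most twice the sum of the bills, because the term $t|Y|$ covers both the targets and the vertex $h$.
- Every other step on a marked edge has label at most $\tau_v$ for each endpoint $v$. These steps contribute at most $\sum_v\tau_v$ to the delay. By Lemma 11, there are $O(L^2)\sum_v\tau_v$ of them.
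- The remaining steps are arcs of the final $f$ on unmarked edges. There are at most $\Omega$ of them, all of label $1$, and they contribute at most $2\Omega$ to the delay.

Adding the three classes proves the lemma. ∎

*Proof of Theorem 5.* Run the algorithm for every power of two $\beta\le28n^2$, apply Proposition 3 to each routing, and return the best solution.

Every run ends with a valid routing, even if its guess is wrong, because an (M1) move is always available. A run has $O(L^2)$ rounds of at most $n$ moves each. Every move and delivery takes polynomial time and adds polynomially many arcs. The prices are rationals of polynomial bit length.

For the correct guess, Lemmas 11 and 12 and Proposition 3 give
$$\mathrm{SoC}=O(L)\bigl(L^7\beta+L^2\cdot L^5\beta\bigr)=O(\log^8 n)\,\mathrm{OPT}.\qquad∎$$

## VI. Discussion and Conclusion

Goal staying separates the optimal SoC from its natural flow bounds by a polynomial factor. Yet on every undirected graph with unit-time edges, a solution within a polylogarithmic factor of optimal can be found in polynomial time. In particular, unless P = NP, approximation within $n^\varepsilon$ is not NP-hard for any $\varepsilon>0$. This limits how far the hardness result of [1] can be strengthened.

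The guarantee is asymptotic, and we do not claim that the algorithm is competitive in practice or that the exponent $8$ is tight. One logarithm comes from scheduling, two from congestion, and five from the weight accumulated over the rounds. Whether a constant ratio is possible remains open, and our method does not give one even on trees or grids. The algorithm also traverses edges in both directions throughout, so directed graphs would need a different approach.
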